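\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\calT}{\mathcal T}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\sB}{\mathsf B}
\newcommand{\dt}{\,\mathrm dt}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{A Sign Criterion for Closed-Loop Convergence of Linear Multistep Methods in the Discovery of Dynamical Systems from a Noisy Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
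\maketitle

\begin{abstract}
Linear multistep methods (LMMs) turn trajectory samples into a loss for an unknown vector field. This paper asks whether the learned differential equation reproduces the trajectory when the samples are noisy. We consider one smooth trajectory in dimension $d\ge2$, sampled with step $h$ and independent, symmetric, isotropic errors of size $h^a$. The learned field is a near-minimizer of the loss over smooth fields, or wide networks, with Lipschitz constant at most $\Lambda$ and derivatives $O(\Lambda)$ up to a large fixed order. Here $\Lambda\to\infty$ and $\Lambda=O(1/h)$. First, for $a>1/2$ and an LMM of order $p$, we bound the uniform error along the trajectory by $h^p+h^{a-1/2}$ in probability, up to an arbitrarily small loss in the second exponent. No root condition is needed. If $\kappa=\sum\alpha_m\beta_m/\sum\beta_m^2\ne0$, the learned Jacobian normal to the trajectory is asymptotically $\kappa/h$, truncated at $\pm\Lambda$, whatever the true system. Second, we prove an equivalence theorem. For $a\ne1/2$, simulations from a new noisy initial state converge for all such $\Lambda$ and all near-minimizers if and only if $\kappa<0$ and $a>1/2$. The sign condition holds for all Adams--Bashforth schemes and all Adams--Moulton schemes with at least two steps. It fails for all backward differentiation formulas, all A-stable methods and all symmetric methods.
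\end{abstract}

\section{Introduction}\label{sec:intro}
A vector field is usually learned from data so that the resulting differential equation can be solved. Let $d\ge2$, and let $x:[0,T]\to\R^d$ be a nonconstant solution of
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)),
\end{equation}
where $f$ is smooth and unknown. With $h=T/N$ and $t_n=nh$, we observe
\[
y_n=x(t_n)+\eps\xi_n,\qquad 0\le n\le N,
\]
where the $\xi_n$ are independent errors and $\eps$ is the noise level. A discovery method returns a field $u$. One can then ask whether $u$ is close to $f$ along the trajectory. One can also ask whether the solution of $\dot z=u(z)$, started near $x(0)$, stays close to $x(t)$. We call the second property \emph{closed-loop convergence}, because the model is now evaluated at states that it has produced itself.

Many discovery methods are available, among them sparse regression \cite{Brunton}, neural differential equations \cite{Chen} and nonparametric estimators \cite{Schotz}. We study the multistep networks of Raissi, Perdikaris and Karniadakis \cite{Raissi}. Given an $M$-step LMM of order $p$, they minimize the squared residual of
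\begin{equation}\label{eq:lmm}
\sum_{m=0}^M\alpha_my_{n-m}=h\sum_{m=0}^M\beta_mu(y_{n-m}),\qquad M\le n\le N.
\end{equation}
The usual choices are the Adams--Bashforth (A-B) schemes, the Adams--Moulton (A-M) schemes and the backward differentiation formulas (BDF).

The convergence theory for \eqref{eq:lmm} has been developed for exact data. Keller and Du \cite{Keller} related convergence on the grid to a root condition on the $\beta_m$. Their analysis favors BDF, A-B with $M\le6$, and A-M with $M\le1$. Du, Gu, Yang and Zhou \cite{Du} proved grid estimates for networks under auxiliary conditions. Zhu, Wu and Tang \cite{Zhu} obtained estimates on a region of state space from inverse modified equations, assuming analytic-type bounds on the network. Liu and Gu \cite{Liu} showed that, under root conditions, the nonuniqueness of the Adams grid values is confined to boundary layers. They also bounded the \emph{trace error} $u(x(t))-f(x(t))$ on the whole interval by treating it as a function of one variable. They list noisy data, and the relation of their regularity hypothesis to explicit regularization, as open directions. Experiments show that noise can seriously degrade the method \cite{Bhat}.

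A small trace error does not by itself give closed-loop convergence. With exact data, any field that vanishes on the trajectory can be added to $u$ without changing the loss or the trace error. Such a field can make the trajectory strongly attracting or strongly repelling. Gronwall's inequality, used for learned fields in \cite{Farenga}, therefore loses a factor $e^{\Lambda T}$, where $\Lambda$ is the Lipschitz constant of the model.

Noise removes this freedom, as a simple example shows. Let $x(t)=(t,0)$ and fit $u(z)=(1,\theta z_2)$. Writing $\eta_n$ for the second component of $\xi_n$, the least-squares solution satisfies
\begin{equation}\label{eq:kappa}
h\theta=\frac{\sum_n(\sum_m\alpha_m\eta_{n-m})(\sum_m\beta_m\eta_{n-m})}{\sum_n(\sum_m\beta_m\eta_{n-m})^2}
\ \longrightarrow\ \kappa:=\frac{\sum_m\alpha_m\beta_m}{\sum_m\beta_m^2}.
\end{equation}
The noise level has canceled. Arbitrarily small noise produces a normal growth rate $\kappa/h$ that depends only on the scheme.

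Several forms of this mechanism are known. Input noise acts as a Jacobian penalty \cite{Bishop}, denoisers contract toward the data \cite{Alain}, and sensor noise biases the eigenvalues of fitted linear models \cite{Dawson}. Noise is also added deliberately to stabilize learned simulators \cite{Wikner}. The closest analysis is that of Floryan \cite{Floryan}, who showed for linear models that noise stabilizes directions not excited by the data. Lu and Tsai \cite{Lu} studied how the integrator distorts learned eigenvalues, mainly for scalar linear equations, and pointed out that one orbit leaves the Jacobian undetermined. We know of no earlier criterion for closed-loop convergence that covers general LMMs and nonparametric nonlinear models.

Our first main result describes the learned field near the trajectory. Let $\eps=h^a$ with $a>1/2$, and let the errors be symmetric with identity covariance and finite moments. Let $u_h$ nearly minimize the loss among fields with Lipschitz constant at most $\Lambda$ and derivatives $O(\Lambda)$ up to order $r$. We call $\Lambda$ the \emph{capacity} and assume $\Lambda\to\infty$ and $\Lambda=O(1/h)$. Theorem~\ref{thm:structure} shows that, uniformly in $t$,
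\[
u_h(x(t))=f(x(t))+O_P(h^p+h^{a-1/2-3\nu}),
\]
where $\nu>0$ is as small as we wish if $r$ is large. If $\kappa\ne0$, then also
\[
Du_h(x(t))=\lambda\bigl(\Pi(t)+o_P(1)\bigr),\qquad \lambda=\sgn(\kappa)\min\{|\kappa|/h,\Lambda\},
\]
where $\Pi(t)$ is the projection onto the normal space of the trajectory. The first estimate has no boundary-layer term and uses neither auxiliary conditions nor a root condition. Compared with \cite{Liu}, we constrain more derivatives, but allow them to grow like $1/h$. The exponent $a-1/2$ cannot be improved in general (Theorem~\ref{thm:clt}).

Our second main result is an equivalence theorem (Theorem~\ref{thm:equivalence}). Start the learned equation from an independent noisy measurement of $x(0)$, and assume that the noise has a bounded density. For $a\ne1/2$, closed-loop convergence holds for all capacities and all near-minimizers if and only if
\[
\sum_{m=0}^M\alpha_m\beta_m<0\qquad\text{and}\qquad a>\tfrac12 .
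\]
In this case the simulation error is bounded by the trace error plus the initial error, with no factor $e^{\Lambda T}$. If $\kappa>0$, $a>1/2$ and $\Lambda\gg\log(1/h)$, every near-minimizer fails with probability tending to one, although its trace error tends to zero. For $\kappa=0$ we show only that some near-minimizers fail. The criterion accepts every A-B scheme and every A-M scheme with $M\ge2$, and it rejects BDF and the trapezoidal rule. On the two implicit families it is thus the reverse of the grid criterion in \cite{Keller}.

Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:structure} determines the trace and the Jacobian of the learned field. Section~\ref{sec:closed} studies its flow and proves the equivalence theorem. Section~\ref{sec:schemes} applies the criterion to the classical schemes, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries and notation}\label{sec:prelim}
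This section collects the assumptions, which are in force throughout. We write $|\cdot|$ for Euclidean and operator norms, and $|\cdot|_F$ and $\langle\cdot,\cdot\rangle_F$ for the Frobenius norm and inner product. The norm of $L^2(0,T)$ is $\|\cdot\|$, formed with $|\cdot|_F$ for matrices. The norm of $C^1[0,T]$ is $\|\cdot\|_{C^1}$.

\subsection{Noisy trajectory data}
Let $d\ge2$ and $\calT=x([0,T])$, and let $f$ be $C^\infty$ near $\calT$. We assume that $x$ is not an equilibrium and, if it is periodic, that $T$ is at most its least period. Then $\dot x\ne0$, and $\calT$ is an embedded arc or a closed orbit. Fix an open ball $\Omega\supset\calT$, and extend the solution to $[-\delta_0,T+\delta_0]$ for a small $\delta_0>0$. Set
\[
v(t)=\dot x(t)/|\dot x(t)|,\qquad \Pi(t)=I-v(t)v(t)^\top .
\]

The noise level is $\eps=h^a$ with $a>0$ fixed. The vectors $\xi_n$ are independent and identically distributed. Their law is invariant under $\xi\mapsto-\xi$ and has identity covariance, a bounded density and finite moments of all orders. Standard Gaussian noise is an example. By Markov's inequality, all $y_n$ lie in $\Omega$ with probability tending to one, and we work on this event.

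Simulations start from
\[
y_*=x(0)+\eps\xi_*,
\]
where $\xi_*$ has the same law and is independent of the data and the training.

\subsection{The LMM discovery loss}
The coefficients are real and normalized by $\sum_m\beta_m=1$. The method has order $p\ge1$, that is,
\begin{equation}\label{eq:order}
\sum_m\alpha_me^{-m\zeta}=\zeta\sum_m\beta_me^{-m\zeta}+O(\zeta^{p+1}),\qquad\zeta\to0 .
\end{equation}
In particular $\sum_m\alpha_m=0$. Nothing is assumed about the roots of the characteristic polynomials. For sequences indexed by $0,\dots,N$, define
\[
(\sB w)_n=\sum_m\beta_mw_{n-m},\qquad(\Delta_hw)_n=\frac1h\sum_m\alpha_mw_{n-m},\qquad
\langle w,w'\rangle_h=h\sum_{n=M}^Nw_n\cdot w_n' .
\]
These operations apply to functions of $t$ through their grid values. Up to a positive factor, the non-auxiliary loss of \cite{Du,Liu,Raissi} is
\[
J_h(u)=\|\sB u(y)-\Delta_hy\|_h^2 .
\]
We put $b=\sum_m\beta_m^2$, define $\kappa$ by \eqref{eq:kappa}, and set $k=\kappa/h$.

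\subsection{Admissible classes and trained fields}
Fix $\nu>0$ and an integer $r$ such that
\begin{equation}\label{eq:param}
\nu<\tfrac18,\qquad \nu<\tfrac{2a-1}8\ \text{ if }a>\tfrac12,\qquad \nu(r-2)\ge a+1 .
\end{equation}
Write $\ell=h^\nu$ and $I_h=[-\ell,T+\ell]$. Fix $K\ge K_0$, where $K_0$ is the constant defined after Lemma~\ref{lem:fields}. A \emph{capacity} is a deterministic $\Lambda=\Lambda(h)$ with $\Lambda\to\infty$ as $h\to0$ and $\Lambda\le K/h$. The corresponding class is
\[
\calF_h=\bigl\{u\in C^r(\overline\Omega;\R^d):\ |Du|\le\Lambda,\ \ |D^ju|\le K\Lambda\ \text{ for }2\le j\le r\bigr\}.
\]
We set $\lambda=\sgn(\kappa)\min\{|k|,\Lambda\}$. If $\kappa\ne0$, then $\min\{1,|\kappa|/K\}\Lambda\le|\lambda|\le\Lambda$.

\begin{definition}\label{def:trained}
A family of random fields $u_h\in\calF_h$ is \emph{trained} if
\[
J_h(u_h)\le\inf_{\calF_h}J_h+O_P(\eps^2/h).
\]
\end{definition}

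This includes minimizers over sufficiently wide networks in $\calF_h$. Indeed, networks with one hidden layer and a smooth nonpolynomial activation, such as softplus or $\tanh$, are dense in $C^r(\overline\Omega)$ \cite[Theorem~4.1]{Pinkus}. The same holds at any greater fixed depth, since further layers can approximate the identity. If $u\in\calF_h$ and $0<\theta<1$, every network close enough to $\theta u$ in $C^r$ lies in $\calF_h$. Hence the infimum over networks of width $W$ in $\calF_h$ decreases to $\inf_{\calF_h}J_h$ as $W\to\infty$. For a suitable $W(h)$, the gap is below $\eps^2/h$ with probability tending to one. Corollary~\ref{cor:ridge} treats a penalized estimator with no constraints.

Throughout, $h$ is sufficiently small. The constants $c,C>0$ may depend on all the fixed quantities above, but not on $h$, $\Lambda$ or $u$. The letter $Z$ denotes a nonnegative random variable that is $O_P(1)$ and is the same for all $u\in\calF_h$. All three may change from line to line.

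\section{Whole-trajectory error and the learned Jacobian}\label{sec:structure}
In this section we show that the noisy loss is close to a deterministic functional of the value and the Jacobian of $u$ along $\calT$. As in \cite{Liu}, restriction to the trajectory leaves only functions of time. We begin with three estimates for such functions and for matrices.

\subsection{Elementary estimates}
\begin{lemma}\label{lem:sum}
Let $\zeta_M,\dots,\zeta_N$ be real random variables with mean zero and variance at most $C$. Suppose that $\zeta_n$ and $\zeta_{n'}$ are independent when $|n-n'|>M$. Then, simultaneously for all $g\in C^1[t_M,T]$,
\[
\Bigl|h\sum_{n=M}^Ng(t_n)\zeta_n\Bigr|\le Z\sqrt h\,\|g\|_{C^1[t_M,T]}.
\]
\end{lemma}
\begin{proof}
The partial sums $s_n=h\sum_{j=M}^n\zeta_j$ satisfy $\mathbb Es_n^2\le Ch$. Summation by parts bounds the left side by $\|g\|_{C^1[t_M,T]}(|s_N|+h\sum_n|s_n|)$. The second factor has expectation at most $C\sqrt h$.
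\end{proof}

\begin{lemma}\label{lem:interp}
If $g\in C^{r-1}(I_h)$ and $|g^{(r-1)}|\le C\Lambda$, then
\[
\max_{I_h}|g^{(j)}|\le C\bigl(\ell^{-j-1/2}\|g\|+\eps\bigr),\qquad j=0,1 .
\]
\end{lemma}
\begin{proof}
Given $t\in I_h$, choose an interval $I'\subset[0,T]$ of length $\ell$ within distance $\ell$ of $t$. Let $q$ be the Taylor polynomial of $g$ at $t$ of degree $r-2$. Then $|g-q|\le C\ell^{r-1}\Lambda$ on $I'$. By scaling and the equivalence of norms on polynomials of bounded degree,
\[
|g^{(j)}(t)|=|q^{(j)}(t)|\le C\ell^{-j-1/2}\|q\|_{L^2(I')}\le C\bigl(\ell^{-j-1/2}\|g\|+\ell^{r-1-j}\Lambda\bigr).
\]
Finally, $\ell^{r-2}\Lambda\le K\eps$ by \eqref{eq:param}.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $P$ be an orthogonal projection and let $A$ be a matrix with $|A|\le\Lambda$. Then
\[
|AP-kP|_F^2-|\lambda P-kP|_F^2\ge\max\{1,|k|/\Lambda\}\,|AP-\lambda P|_F^2 .
\]
\end{lemma}
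\begin{proof}
If $|k|\le\Lambda$, then $\lambda=k$ and equality holds. Otherwise $|\lambda|=\Lambda$ and $k/\lambda=|k|/\Lambda>1$. Since $|AP|_F\le\Lambda|P|_F$,
\[
|AP-\lambda P|_F^2\le2\lambda\langle P,\lambda P-AP\rangle_F .
\]
The left side of the asserted inequality equals
\[
|AP-\lambda P|_F^2+(k/\lambda-1)\,2\lambda\langle P,\lambda P-AP\rangle_F,
\]
which gives the result.
\end{proof}

\subsection{Comparison fields}
We need one field that fits the exact data and one that changes only the normal Jacobian. The first is a truncation of the inverse modified field of \cite{Zhu}.

\begin{lemma}\label{lem:fields}
There are fields $U_h,V\in C^\infty(\R^d;\R^d)$, each of whose $C^j$ norms is bounded uniformly in $h$, with the following properties for $t\in[-\delta_0,T+\delta_0]$.
\begin{enumerate}
\item[(a)] The trace $g_h(t)=U_h(x(t))$ satisfies $|g_h-\dot x|\le Ch^p$, and $\tau=\sB g_h-\Delta_hx$ satisfies $|\tau_n|\le C\eps h$.
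\item[(b)] $V(x(t))=0$ and $DV(x(t))=\Pi(t)$. Moreover, $|DV|\le1$ on $\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Expand
\[
\frac{\sum_m\alpha_me^{-m\zeta}}{\zeta\sum_m\beta_me^{-m\zeta}}=\sum_{j\ge0}c_j\zeta^j .
\]
By \eqref{eq:order}, $c_0=1$ and $c_j=0$ for $0<j<p$. Let $U_h$ be $\sum_{j<r}c_jh^j(f\cdot\nabla)^jf$ times a fixed cutoff that equals one near the extended trajectory. Then $g_h=\sum_{j<r}c_jh^jx^{(j+1)}$. Taylor expansion at $t_n$ gives $\tau_n=O(h^r)$, and $h^r\le\eps h$.

(b) The extended trajectory lies on a smooth embedded closed curve $\Gamma$. For an arc, such a curve can be drawn inside a tubular neighborhood of a slightly longer arc. For $z$ near $\Gamma$, let $\pi(z)$ be the nearest point of $\Gamma$, and put $w=z-\pi(z)$ and $\varrho=|w|$. If $v$ and $n_\Gamma$ are the unit tangent and the curvature vector at $\pi(z)$, then
\[
D\pi=\frac{vv^\top}{1-w\cdot n_\Gamma}.
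\]
Choose $\delta$ below the tubular radius with $\delta\max|n_\Gamma|\le1/2$. Choose a smooth $\varphi\ge0$, supported in $[0,\delta)$, with $\varphi(\varrho)=\varrho$ near zero and $|\varphi'|\le1$. Then $\chi(\varrho)=\varphi(\varrho)/\varrho\in[0,1]$.

Define $V=\chi(\varrho)w$, extended by zero. On $\Gamma$ we have $V=0$ and $DV=I-vv^\top$. Elsewhere in the tube, $DV$ is symmetric. Its eigenvalue is $\varphi'$ in the direction $w$, $\chi$ in the remaining normal directions, and $-\chi\,w\cdot n_\Gamma/(1-w\cdot n_\Gamma)$ in the direction $v$. All of these have modulus at most one.
\end{proof}

Let $L$ bound $|DU_h|$, and let $K_0\ge1$ bound $|D^jU_h|+|D^jV|$ for $2\le j\le r$. Then $U_h+\theta V\in\calF_h$ whenever $|\theta|\le\Lambda-L$. In particular,
\begin{equation}\label{eq:comparison}
u^\circ=U_h+(\lambda-L\sgn\kappa)V\in\calF_h .
\end{equation}

\subsection{Expansion of the loss}
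For $u\in\calF_h$ define
\[
e(t)=u(x(t))-g_h(t),\qquad A(t)=Du(x(t)).
\]
By the chain rule, the derivatives of $e$ and $A$ of orders $1,\dots,r-1$ are bounded by $C\Lambda$. Hence Lemma~\ref{lem:interp} applies to them. With $\omega=\eps\Lambda(\sqrt h+\eps)$, set
\begin{align*}
\Phi(u)&=\|e\|^2+b\eps^2\|A-kI\|^2,\\
R(u)&=h\|e\|_{C^1}^2+(\eps+\omega)\|e\|_{C^1}+\eps^2+\omega\eps^2/h .
\end{align*}
The next lemma shows that differences of $J_h$ are approximated by differences of $\Phi$. It holds for every $a>0$ and every $\kappa$.

\begin{lemma}\label{lem:expansion}
For all $u,\tilde u\in\calF_h$, with Jacobian traces $A$ and $\tilde A$,
\[
\bigl|J_h(u)-J_h(\tilde u)-\Phi(u)+\Phi(\tilde u)\bigr|\le Z\Bigl(R(u)+R(\tilde u)+\frac{\eps^2}{\sqrt h}\|A-\tilde A\|_{C^1}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $H(t)=D^2u(x(t))$. Taylor's formula gives
\[
u(y_n)=u(x(t_n))+\eps A(t_n)\xi_n+\tfrac12\eps^2H(t_n)[\xi_n,\xi_n]+\eps^3q_n,\qquad|q_n|\le C\Lambda|\xi_n|^3 .
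\]
The residual is therefore
\begin{equation}\label{eq:residual}
\sB u(y)-\Delta_hy=\sB e+\tau+\eps S+\eps^2Q,
\end{equation}
where
\[
S=\sB(A\xi)-\Delta_h\xi,\qquad Q=\sB\bigl(\tfrac12H[\xi,\xi]+\eps q\bigr).
\]
The moment assumption and $\Lambda\le K/h$ give $\|S\|_h\le Z/h$ and $\|Q\|_h\le Z\Lambda$.

We now expand the square of \eqref{eq:residual}. Since $\sum\beta_m=1$, comparison with a Riemann sum gives
\[
\|\sB e\|_h^2=\|e\|^2+O(h\|e\|_{C^1}^2).
\]
Lemma~\ref{lem:sum}, applied to the components of $A(t-mh)^\top e(t-m'h)$ and $\xi_{n-m}$, gives
\[
|\langle\sB e,\sB(A\xi)\rangle_h|\le Z\sqrt h\,\Lambda\|e\|_{C^1}.
\]
Since $\sum\alpha_m=0$, we can write
\begin{equation}\label{eq:telescope}
h(\Delta_h\xi)_n=\psi_n-\psi_{n-1},\qquad\psi_n=\sum_{m=0}^{M-1}(\alpha_0+\dots+\alpha_m)\xi_{n-m}.
\end{equation}
Summation by parts then yields
\[
|\langle\sB e,\Delta_h\xi\rangle_h|\le C\|e\|_{C^1}\Bigl(|\psi_N|+|\psi_{M-1}|+h\sum_n|\psi_n|\Bigr)\le Z\|e\|_{C^1}.
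\]

Next, $\langle S,\sB(H[\xi,\xi])\rangle_h$ is a fixed number of sums of the type in Lemma~\ref{lem:sum}. In each of them $g$ has $C^1$ norm at most $C\Lambda/h$, and $\zeta_n$ is a cubic monomial in the entries of $\xi_{n-M},\dots,\xi_n$. These monomials have mean zero by symmetry. Bounding the contribution of $q$ by the Cauchy--Schwarz inequality, we obtain
\[
\eps^3|\langle S,Q\rangle_h|\le Z\eps^3\frac\Lambda h(\sqrt h+\eps)=Z\omega\eps^2/h .
\]
The remaining terms satisfy
\begin{gather*}
|\langle\sB e,\tau+\eps^2Q\rangle_h|\le Z(\eps+\omega)\|e\|_{C^1},\qquad
\eps|\langle S,\tau\rangle_h|\le Z\eps^2,\\
\|\tau+\eps^2Q\|_h^2\le Z(\eps^2+\omega\eps^2/h).
\end{gather*}
Altogether,
\begin{equation}\label{eq:first}
\bigl|J_h(u)-\|e\|^2-\eps^2\|S\|_h^2\bigr|\le ZR(u).
\end{equation}

It remains to compare $S$ with its counterpart $\tilde S$ for $\tilde u$. Let $G=A-\tilde A$ and $P_m=\beta_m(A+\tilde A)-2\alpha_mI/h$, so that $\|P_m\|_{C^1}\le C/h$. Then
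\[
\|S\|_h^2-\|\tilde S\|_h^2=\sum_{m,m'}\beta_m\,h\sum_nG(t_{n-m})\xi_{n-m}\cdot P_{m'}(t_{n-m'})\xi_{n-m'} .
\]
By Lemma~\ref{lem:sum}, replacing each product of two noise entries by its mean changes this expression by at most $Zh^{-1/2}\|G\|_{C^1}$. What remains is
\[
\sum_m\beta_m\,h\sum_n\langle G,P_m\rangle_F(t_{n-m})=\int_0^T\Bigl\langle G,\sum_m\beta_mP_m\Bigr\rangle_F\dt+O(\|G\|_{C^1}).
\]
By the definition of $\kappa$, we have $\sum_m\beta_mP_m=b(A+\tilde A-2kI)$. The integral thus equals $b\|A-kI\|^2-b\|\tilde A-kI\|^2$. Together with \eqref{eq:first} for $u$ and $\tilde u$, this proves the lemma.
\end{proof}

\subsection{Estimates for trained fields}
The second term of $\Phi$ pulls the Jacobian toward $kI$. The first term prevents this in the tangential direction, but it does not constrain the normal directions. The following inequality makes this precise.

\begin{lemma}\label{lem:coercive}
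Let $a>1/2$, and suppose that $\kappa\ne0$ or $\Lambda=K/h$. With probability tending to one, every $u\in\calF_h$ satisfies
\[
c\Bigl(\|e\|^2+\frac{\eps^2}{h\Lambda}\|A\Pi-\lambda\Pi\|^2\Bigr)\le J_h(u)-J_h(u^\circ)+Z\Bigl(\frac{\eps^2}h+\eps^2\Lambda\ell^{-3}\Bigr).
\]
\end{lemma}
\begin{proof}
Write $X=\|e\|$ and $Y=\|A\Pi-\lambda\Pi\|$. Let $A^\circ$ be the Jacobian trace of $u^\circ$, and put $G=A-A^\circ$. By Lemma~\ref{lem:fields}, the trace of $u^\circ$ is $g_h$, and
\begin{equation}\label{eq:blocks}
A^\circ\Pi=\lambda\Pi+O(1),\qquad A^\circ\dot x=\dot g_h=O(1),\qquad G\dot x=\dot e .
\end{equation}

We split $|A-kI|_F^2=|A\Pi-k\Pi|_F^2+|Av-kv|^2$. Our hypothesis implies $\max\{1,|k|/\Lambda\}\ge c/(h\Lambda)$. Lemma~\ref{lem:matrix} and \eqref{eq:blocks} therefore give
\[
|A\Pi-k\Pi|_F^2-|A^\circ\Pi-k\Pi|_F^2\ge\frac c{h\Lambda}|A\Pi-\lambda\Pi|_F^2-\frac Ch .
\]
For the tangential part, convexity gives
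\[
|Av-kv|^2-|A^\circ v-kv|^2\ge2(A^\circ v-kv)\cdot Gv\ge-C|\dot e|/h .
\]
Hence
\begin{equation}\label{eq:Phi}
\Phi(u)-\Phi(u^\circ)\ge X^2+\frac{c\eps^2}{h\Lambda}Y^2-\frac{C\eps^2}h(1+\|e\|_{C^1}).
\end{equation}

By \eqref{eq:blocks}, $\|G\|\le C(Y+1+\|e\|_{C^1})$. Lemma~\ref{lem:interp} and $\ell^{-3}\le1/h$ then yield
\[
\frac{\eps^2}{\sqrt h}\|G\|_{C^1}\le\frac{C\eps^2}{\sqrt h}\ell^{-3/2}Y+\frac{C\eps^2}h(1+\|e\|_{C^1}).
\]
Since $a>1/2$, we also have $\omega\le2\eps\Lambda\sqrt h\le C$. Combining these bounds with \eqref{eq:Phi} and Lemma~\ref{lem:expansion}, we get
\begin{equation}\label{eq:lower}
\begin{aligned}
J_h(u)-J_h(u^\circ)\ge{}&X^2+\frac{c\eps^2}{h\Lambda}Y^2\\
&-Z\Bigl[h\|e\|_{C^1}^2+\Bigl(\eps+\eps\Lambda\sqrt h+\frac{\eps^2}h\Bigr)\|e\|_{C^1}+\frac{\eps^2}{\sqrt h}\ell^{-3/2}Y+\frac{\eps^2}h\Bigr].
\end{aligned}
\end{equation}

We bound the first three terms in the bracket, each multiplied by $Z$. Lemma~\ref{lem:interp} gives $\|e\|_{C^1}\le C(\ell^{-3/2}X+\eps)$. Since $h\ell^{-3}\to0$, the first term is at most $X^2/4+Z\eps^2/h$ with probability tending to one. By Young's inequality, the second is at most
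\[
\frac{X^2}4+Z\ell^{-3}\Bigl(\eps^2+\eps^2\Lambda^2h+\frac{\eps^4}{h^2}\Bigr)+Z\frac{\eps^2}h
\le\frac{X^2}4+Z\Bigl(\frac{\eps^2}h+\eps^2\Lambda\ell^{-3}\Bigr).
\]
Here we used $\Lambda h\le K$ and $3\nu\le\min\{1,2a-1\}$. The third is at most $c\eps^2Y^2/(2h\Lambda)+Z\eps^2\Lambda\ell^{-3}$. Substitution in \eqref{eq:lower} completes the proof.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $a>1/2$, let $\Lambda$ be any capacity, and let $u_h$ be trained. Then
\begin{equation}\label{eq:trace}
E_h:=\max_{t\in I_h}|u_h(x(t))-f(x(t))|=O_P\bigl(h^p+h^{a-1/2-3\nu}\bigr).
\end{equation}
If $\kappa\ne0$, then also
\begin{equation}\label{eq:jacobian}
\max_{t\in I_h}|Du_h(x(t))-\lambda\Pi(t)|=o_P(|\lambda|).
\end{equation}
\end{theorem}
\begin{proof}
We use only that $u_h\in\calF_h$ and
\begin{equation}\label{eq:weak}
J_h(u_h)\le J_h(u^\circ)+O_P(\eps^2/h+\eps^2\Lambda\ell^{-4}),
\end{equation}
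which follows from Definition~\ref{def:trained} and \eqref{eq:comparison}. If $\kappa=0$, then $u^\circ=U_h$ does not depend on $\Lambda$, and both properties persist when $\Lambda$ is raised to $K/h$. Thus Lemma~\ref{lem:coercive} applies in all cases and gives
\begin{equation}\label{eq:XY}
\|e\|=O_P(\ell^{-2}\eps/\sqrt h),\qquad\|A\Pi-\lambda\Pi\|^2=\Lambda^2O_P(\Lambda^{-1}+h\ell^{-4}).
\end{equation}
By Lemma~\ref{lem:interp} and \eqref{eq:param},
\begin{equation}\label{eq:eC1}
\max_{I_h}|e|=O_P(\ell^{-5/2}\eps/\sqrt h),\qquad\|e\|_{C^1}=O_P(\ell^{-7/2}\eps/\sqrt h)=o_P(1).
\end{equation}
The first bound and Lemma~\ref{lem:fields}(a) prove \eqref{eq:trace}. The second shows that $A\dot x=\dot g_h+\dot e=O_P(1)$ uniformly on $[0,T]$. Therefore
\begin{equation}\label{eq:AL2}
\|A-\lambda\Pi\|\le\|A\Pi-\lambda\Pi\|+O_P(1)=o_P(\Lambda).
\end{equation}
The function $(A-\lambda\Pi)/\Lambda$ has Lipschitz constant at most $C$ on $I_h$, and $\ell\to0$. Its convergence to zero in $L^2(0,T)$ thus implies uniform convergence on $I_h$. Since $|\lambda|\ge c\Lambda$ when $\kappa\ne0$, this is \eqref{eq:jacobian}.
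\end{proof}

The true Jacobian $Df$ does not appear in \eqref{eq:jacobian}, and neither does the noise level. The effect is therefore present even for data so accurate that the trace error is $O(h^p)$.

We next show that the exponent $a-1/2$ in \eqref{eq:trace} is attained. Suppose that the residuals of $u_h$ sum to zero. This holds for exact minimizers, because $\calF_h$ is closed under addition of constants. For any trained network it can be arranged by refitting the output bias, which does not increase the loss.

\begin{theorem}\label{thm:clt}
Let $\kappa\ne0$, $\Lambda\ge|\kappa|/h$ and $1/2<a<p+1/2$. If $u_h$ is trained and its residuals sum to zero, then, in distribution,
\[
\frac{\sqrt h}\eps\int_0^T\bigl(u_h(x(t))-f(x(t))\bigr)\dt\ \longrightarrow\ \mathcal N\Bigl(0,\ \kappa^2\int_0^T\Pi(t)\dt\Bigr).
\]
\end{theorem}
\begin{proof}
Here $\lambda=\kappa/h$. Apply $h\sum_{n=M}^N$ to \eqref{eq:residual}, so that the left side vanishes. By \eqref{eq:eC1},
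\[
h\sum_n(\sB e)_n=\int_0^Te\dt+o_P(\eps/\sqrt h).
\]
The terms $\tau$ and $\eps^2Q$ contribute $O(\eps h)$ and $O_P(\eps^2/h)$. By \eqref{eq:telescope}, the term $\eps\Delta_h\xi$ contributes $O_P(\eps)$. All three are $o_P(\eps/\sqrt h)$.

By \eqref{eq:XY}, \eqref{eq:AL2} and Lemma~\ref{lem:interp},
\[
\|A-\lambda\Pi\|_{C^1}=O_P(\ell^{-7/2}h^{-1/2})=o_P(1/h).
\]
Lemma~\ref{lem:sum} thus allows us to replace $A$ by $\lambda\Pi$ in the remaining term $\eps\sB(A\xi)$. Since $\sum\beta_m=1$, we obtain
\[
\frac{\sqrt h}\eps\int_0^Te\dt=-\kappa\sqrt h\sum_{n=0}^N\Pi(t_n)\xi_n+o_P(1).
\]
The central limit theorem and $g_h-\dot x=O(h^p)=o(\eps/\sqrt h)$ give the result.
\end{proof}

\section{Closed-loop convergence}\label{sec:closed}
We now study the learned equation
\begin{equation}\label{eq:learned}
\dot z=u_h(z),
\end{equation}
whose solutions are considered for as long as they remain in $\Omega$.

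\begin{definition}\label{def:convergent}
The LMM is \emph{closed-loop convergent} along $x$ at noise exponent $a$ if the following holds for every capacity and every trained family $u_h$. The solution of \eqref{eq:learned} with $z(0)=y_*$ exists on $[0,T]$ with probability tending to one, and $\max_{[0,T]}|z-x|\to0$ in probability.
\end{definition}

\subsection{Schemes with negative $\kappa$}
If $\kappa<0$, then \eqref{eq:jacobian} gives strong contraction in the normal directions. This is the situation of a normally attracting curve \cite{Fenichel}. We argue directly, because the constants must be independent of $\Lambda$.

\begin{theorem}\label{thm:attract}
Let $\kappa<0$ and $a>1/2$, and let $u_h$ be trained at any capacity. With probability tending to one, every solution of \eqref{eq:learned} with $|z(0)-x(0)|\le ch^\nu$ exists on $[0,T]$ and satisfies
\begin{equation}\label{eq:tracking}
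\max_{[0,T]}|z(t)-x(t)|\le C\bigl(|z(0)-x(0)|+E_h\bigr).
\end{equation}
In particular, the error for $z(0)=y_*$ is $O_P(h^p+h^{a-1/2-3\nu})$.

If $\calT$ is a closed orbit, then on the same event every solution starting within distance $c$ of $\calT$ exists for all $t\ge0$, and
\[
\dist(z(t),\calT)\le e^{\lambda t/2}\dist(z(0),\calT)+2E_h/|\lambda| .
\]
In this case \eqref{eq:learned} has a periodic orbit within distance $2E_h/|\lambda|$ of $\calT$.
\end{theorem}
\begin{proof}
By \eqref{eq:param} and \eqref{eq:trace}, $E_h=o_P(\ell)$. We work on the event where $E_h\le c\ell$ and the left side of \eqref{eq:jacobian} is at most $|\lambda|/4$.

Use tubular coordinates $z=x(s)+w$, with $w\perp\dot x(s)$, $s\in I_h$ and $|w|\le\delta$. Choose $\delta>0$, independent of $h$, such that
\[
K\Lambda\delta\le|\lambda|/2,\qquad|\dot x(s)|^2-w\cdot\ddot x(s)\ge|\dot x(s)|^2/2 .
\]
Taylor's formula gives
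\[
u_h(z)=\dot x(s)+\lambda w+q,\qquad|q|\le E_h+\tfrac12|\lambda||w| .
\]

Along a solution, $\dot z=\dot x(s)\dot s+\dot w$. Taking the inner product with $w$ gives $w\cdot\dot w=\lambda|w|^2+w\cdot q$. Hence $\frac{\mathrm d}{\mathrm dt}|w|\le\frac\lambda2|w|+E_h$ almost everywhere. It follows that
\begin{equation}\label{eq:normal}
|w(t)|\le e^{\lambda t/2}|w(0)|+(1-e^{\lambda t/2})\frac{2E_h}{|\lambda|},\qquad\int_0^t|\lambda||w|\le2|w(0)|+2tE_h .
\end{equation}
Differentiating $w\cdot\dot x(s)=0$ gives $(|\dot x(s)|^2-w\cdot\ddot x(s))\dot s=\dot x(s)\cdot\dot z$. Therefore
\begin{equation}\label{eq:phase}
|\dot s-1|=\frac{|\dot x(s)\cdot q+w\cdot\ddot x(s)|}{|\dot x(s)|^2-w\cdot\ddot x(s)}\le C(E_h+|\lambda||w|).
\end{equation}

Initially $|s(0)|+|w(0)|\le C|z(0)-x(0)|$. Integrating \eqref{eq:phase} and using \eqref{eq:normal}, we find
\[
|s(t)-t|+|w(t)|\le C(|z(0)-x(0)|+E_h)
\]
for $t\le T$, as long as the solution stays in the coordinate region. If $c$ is small, the right side is less than $\ell/2$. The solution therefore cannot leave that region before time $T$, and \eqref{eq:tracking} follows.

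For a closed orbit the bounds hold for every $s\in\R$ by periodicity, so \eqref{eq:normal} holds for all $t\ge0$. The tube $|w|\le2E_h/|\lambda|$ is forward invariant, and $\dot s\ge1/2$ there by \eqref{eq:phase}. The return map of the closed cross-section $s=0$ is continuous and maps that section into itself. Brouwer's theorem gives a periodic orbit.
\end{proof}

For $a\ge p+1/2+3\nu$, the simulation converges with the full order $p$. If the data are exact, one can obtain this guarantee by adding noise of that size once, before training. The normal contraction is created by the scheme, and it says nothing about the stability of the true trajectory.

\subsection{Schemes with nonnegative $\kappa$}
When the normal rate is positive, only an exponentially small set of initial states can follow the trajectory.

\begin{lemma}\label{lem:volume}
Let $u_h\in\calF_h$ be independent of $\xi_*$. Suppose that $\max_{[0,T]}|Du_h(x(t))-\mu\Pi(t)|=o_P(\mu)$ for some deterministic $\mu\ge c\Lambda$. Then there is a $\delta>0$, independent of $h$, for which the following hold with probability tending to one.
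\begin{enumerate}
\item[(a)] For each $t_*\in(0,T]$, the initial states whose solutions satisfy $|z(t)-x(t)|\le\delta$ on $[0,t_*]$ form a set of volume at most $Ce^{-\mu t_*/2}$.
\item[(b)] If $\mu/\log(1/h)\to\infty$, the solution with $z(0)=y_*$ satisfies $|z(t)-x(t)|>\delta$ at some time $t\le2(ad+1)\log(1/h)/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\delta$ so small that the closed $\delta$-neighborhood of $\calT$ lies in $\Omega$. For $|z-x(t)|\le\delta$,
\[
\operatorname{div}u_h(z)\ge(d-1)\mu-o_P(\mu)-dK\Lambda\delta .
\]
Since $d\ge2$, this is at least $\mu/2$ with probability tending to one, after reducing $\delta$ if necessary. By Liouville's formula, the time-$t_*$ flow has Jacobian determinant at least $e^{\mu t_*/2}$ on the set in (a). It maps this set injectively into a ball of radius $\delta$, which proves (a).

Given $u_h$, the density of $y_*$ is at most $C\eps^{-d}$. For $t_*=2(ad+1)\log(1/h)/\mu$, the conditional probability that $y_*$ lies in the set in (a) is thus at most $Ch^{-ad}h^{ad+1}=Ch$. This proves (b).
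\end{proof}

\begin{theorem}\label{thm:repel}
Let $\kappa>0$ and $a>1/2$, and let $u_h$ be trained. Let $z$ solve \eqref{eq:learned} with $z(0)=y_*$. If $\Lambda/\log(1/h)\to\infty$, then with probability tending to one, $|z(t)-x(t)|$ exceeds a fixed $\delta>0$ within time $C\log(1/h)/\Lambda$. If instead $\Lambda\le c\log(1/h)$ with $c$ small, then $\max_{[0,T]}|z-x|\to0$ in probability.
\end{theorem}
\begin{proof}
The first assertion follows from \eqref{eq:jacobian} and Lemma~\ref{lem:volume} with $\mu=\lambda$. For the second, Gronwall's inequality gives
\[
|z(t)-x(t)|\le e^{\Lambda T}(\eps|\xi_*|+TE_h)
\]
while $z$ remains in $\Omega$. By \eqref{eq:trace}, this tends to zero in probability if $cT<\min\{p,a-1/2-3\nu\}$.
\end{proof}

For schemes with $\kappa>0$, the critical capacity is thus of order $\log(1/h)$. At a capacity of order $1/h$, the simulation loses the trajectory after $O(\log(1/h))$ sampling intervals.

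If $\kappa=0$, the loss is too insensitive to the normal Jacobian to exclude repulsion.

\begin{theorem}\label{thm:neutral}
Let $\kappa=0$, $a>0$ and $\Lambda=\log^2(1/h)$. Then $u_h^+=U_h+(\Lambda-L)V$ is trained. With probability tending to one, its solution from $y_*$ leaves a fixed ball around $x(t)$ at a time $o(1)$.
\end{theorem}
\begin{proof}
Here $k=0$ and $\omega\le\eps$. The trace of $u_h^+$ is $g_h$, so
\[
\Phi(u_h^+)\le C\eps^2\Lambda^2\le\eps^2/h,\qquad R(u_h^+)\le C\eps^2/h .
\]
As in the proof of Lemma~\ref{lem:coercive}, Lemma~\ref{lem:interp} and Young's inequality show that, with probability tending to one, every $u\in\calF_h$ satisfies
\[
ZR(u)\le\tfrac12\|e\|^2+Z\eps^2/h .
\]
The last term in Lemma~\ref{lem:expansion} is at most $Z\eps^2\Lambda/\sqrt h\le Z\eps^2/h$. Since $\Phi(u)\ge\|e\|^2$, that lemma gives $J_h(u)\ge J_h(u_h^+)-Z\eps^2/h$ for all $u\in\calF_h$. Hence $u_h^+$ is trained. Finally, $Du_h^+(x(t))=\Lambda\Pi(t)+O(1)$, so Lemma~\ref{lem:volume} applies with $\mu=\Lambda$.
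\end{proof}

\subsection{Noise above the threshold}
When $\eps^2\gg h$, the second term of $\Phi$ can dominate the first in the tangential direction as well. The sign of $\kappa$ then gives no protection.

\begin{theorem}\label{thm:large}
Let $\kappa\ne0$ and $0<a<1/2$, and let $u_h$ be trained at a capacity $\Lambda=o(\eps^2/h)$. There is a $\delta>0$ such that, with probability tending to one, no solution of \eqref{eq:learned} satisfies $|z(t)-x(t)|\le\delta$ on $[0,T]$.
\end{theorem}
\begin{proof}
Here $\lambda=\sgn(\kappa)\Lambda$. We compare $u_h$ with the linear field $\tilde u(z)=\lambda z$, which lies in $\calF_h$. Put $\eta=\eps^2\Lambda/h$. Since $\omega=o(\Lambda)$, each of
\[
\Lambda^2,\qquad\eps^2/h,\qquad\omega\eps^2/h,\qquad\eps^2\Lambda/\sqrt h
\]
is $o(\eta)$. Consequently $R(\tilde u)=o(\eta)$ and $\Phi(\tilde u)=b\eps^2\|\lambda I-kI\|^2+o(\eta)$.

For $u_h$, the bound $|\dot e|\le C\Lambda$ gives $\|e\|_{C^1}\le C(\|e\|+\Lambda)$. Young's inequality then yields $ZR(u_h)\le\frac12\|e\|^2+o_P(\eta)$ with probability tending to one. By Lemma~\ref{lem:expansion}, and Lemma~\ref{lem:matrix} with $P=I$,
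\[
\frac{b|\kappa|\eps^2}{h\Lambda}\|A-\lambda I\|^2\le J_h(u_h)-J_h(\tilde u)+o_P(\eta)\le o_P(\eta).
\]
Thus $\|A-\lambda I\|=o_P(\Lambda)$. Integrating $A\dot x$, we obtain, uniformly in $t$,
\begin{equation}\label{eq:linear}
u_h(x(t))=u_h(x(0))+\lambda(x(t)-x(0))+o_P(\Lambda).
\end{equation}

Choose two subintervals of $[0,T]$ on which the mean values of $x$ differ, and denote the distance between these means by $4\delta$. By \eqref{eq:linear}, the corresponding means of $u_h(x(t))$ are at distance $4\delta\Lambda+o_P(\Lambda)$.

Suppose that a solution $z$ stays within $\delta$ of $x$. Then the means of $u_h(z)=\dot z$ over the two intervals are $O(1)$. Since $|u_h(z)-u_h(x)|\le\Lambda\delta$, the means of $u_h(x(t))$ are at distance at most $2\delta\Lambda+C$. With probability tending to one, this is a contradiction.
\end{proof}

\subsection{The equivalence theorem}
The preceding results combine into the following criterion.

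\begin{theorem}\label{thm:equivalence}
Under the assumptions of Section~\ref{sec:prelim}, let $a\ne1/2$. The LMM is closed-loop convergent along $x$ at noise exponent $a$ if and only if
\[
\sum_{m=0}^M\alpha_m\beta_m<0\qquad\text{and}\qquad a>\tfrac12 .
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:attract} proves sufficiency. For necessity, take $\Lambda=\log^2(1/h)$. Convergence fails by Theorem~\ref{thm:neutral} if $\kappa=0$, by Theorem~\ref{thm:large} if $\kappa\ne0$ and $a<1/2$, and by Theorem~\ref{thm:repel} if $\kappa>0$ and $a>1/2$.
\end{proof}

The attraction and repulsion also occur without hard constraints. Let $\calH$ be a Hilbert space of vector fields with continuous embeddings $C^{r'}(\overline\Omega)\subset\calH\subset C^r(\overline\Omega)$ for some $r'$. A Sobolev space of high order is an example. The estimator below is the corresponding kernel ridge regression, which is computed by solving a linear system.

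\begin{corollary}\label{cor:ridge}
Let $\kappa\ne0$ and $a>1/2$, and let $u_h$ minimize $J_h(u)+\gamma\|u\|_\calH^2$ over $\calH$, where $\gamma=\eps^2h^{1-4\nu}$. Then \eqref{eq:trace} and \eqref{eq:jacobian} hold with $\lambda=\kappa/h$. If $\kappa<0$, the conclusions of Theorem~\ref{thm:attract} hold. If $\kappa>0$, then with probability tending to one the solution from $y_*$ leaves a fixed ball around $x(t)$ within time $Ch\log(1/h)$.
\end{corollary}
\begin{proof}
Take $u^\circ$ from \eqref{eq:comparison} with $\lambda=\kappa/h$. Then $\|u^\circ\|_\calH\le C_1/h$, with $C_1$ independent of $K$. Choose $K\ge\max\{K_0,|\kappa|\}$ so large that the ball of radius $2C_1/h$ in $\calH$ lies in $\calF_h$ for $\Lambda=K/h$.

Suppose that $\|u_h\|_\calH>2C_1/h$. Then the segment from $u^\circ$ to $u_h$ contains a field $u$ of norm $2C_1/h$. By convexity, the penalized loss of $u$ is at most that of $u^\circ$. On the event of Lemma~\ref{lem:coercive}, this gives
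\[
3C_1^2\,\eps^2\ell^{-4}/h\le J_h(u^\circ)-J_h(u)\le Z\eps^2\ell^{-3}/h,
\]
which has probability tending to zero. Hence $u_h\in\calF_h$ with probability tending to one.

Also $J_h(u_h)\le J_h(u^\circ)+C_1^2\eps^2\ell^{-4}/h$, so \eqref{eq:weak} holds. The proof of Theorem~\ref{thm:structure} now gives \eqref{eq:trace} and \eqref{eq:jacobian}. The proofs of Theorem~\ref{thm:attract} and Lemma~\ref{lem:volume} use only these estimates and membership in $\calF_h$.
\end{proof}

\section{Classification of classical schemes}\label{sec:schemes}
We now determine the sign of $\kappa$ for the standard families. Their coefficients are given in \cite[Section~III.1]{HNW}. A method is \emph{symmetric} if $\alpha_m=-\alpha_{M-m}$ and $\beta_m=\beta_{M-m}$.

\begin{proposition}\label{prop:schemes}
Every A-B scheme and every A-M scheme with $M\ge2$ has $\kappa<0$. Every BDF scheme has $\kappa>0$. Every A-stable method has $\kappa\ge0$, and every symmetric method has $\kappa=0$.
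\end{proposition}
\begin{proof}
For an Adams scheme, $\sum\alpha_m\beta_m=\beta_0-\beta_1$. In the A-B case, $\beta_0=0$ and
\[
\beta_1=\sum_{j=0}^{M-1}\frac1{j!}\int_0^1s(s+1)\cdots(s+j-1)\,\mathrm ds>0 .
\]
In terms of backward differences, the right side of the A-M scheme is $h\sum_{j=0}^M\gamma_j^*\nabla^jf_n$, where $\gamma_0^*=1$ and
\[
\gamma_j^*=\frac1{j!}\int_0^1(s-1)s\cdots(s+j-2)\,\mathrm ds<0,\qquad j\ge1 .
\]
Thus $\beta_0=\sum\gamma_j^*$ and $\beta_1=-\sum j\gamma_j^*$. Since $\gamma_1^*=-1/2$,
\[
\beta_0-\beta_1=\sum_{j=2}^M(j+1)\gamma_j^*,
\]
which is negative for $M\ge2$. For BDF, $\beta_0=1$ is the only nonzero $\beta_m$, and $\kappa=\alpha_0=\sum_{j=1}^M1/j$.

Let $\rho(\zeta)=\sum\alpha_m\zeta^{M-m}$ and $\sigma(\zeta)=\sum\beta_m\zeta^{M-m}$. An A-stable method satisfies $\operatorname{Re}(\rho/\sigma)>0$ for $|\zeta|>1$ \cite[Section~V.1]{HW}. By continuity and Parseval's identity,
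\[
\sum_m\alpha_m\beta_m=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\bigl(\rho(e^{i\theta})\overline{\sigma(e^{i\theta})}\bigr)\,\mathrm d\theta\ge0 .
\]
Finally, the reflection $(\alpha_m,\beta_m)\mapsto(-\alpha_{M-m},\beta_{M-m})$ changes the sign of $\kappa$ and fixes every symmetric method.
\end{proof}

Table~\ref{tab:kappa} lists the first values. For $a>1/2$ and $\Lambda\ge|\kappa|/h$, each nonzero entry is the limiting normal growth rate of the learned equation per sampling interval.

\begin{table}[ht]
\centering
\caption{Values of $\kappa$ for the classical schemes.}\label{tab:kappa}
\begin{tabular}{lccc}
\toprule
$M$&1&2&3\\
\midrule
A-B&$-1$&$-3/5$&$-46/135$\\
A-M&$0$&$-2/5$&$-20/39$\\
BDF&$1$&$3/2$&$11/6$\\
\bottomrule
\end{tabular}
\end{table}

The reflection in the proof preserves the order, and our arguments do not use $\alpha_0\ne0$. Any scheme with $\kappa>0$ therefore becomes closed-loop convergent, for $a>1/2$, once its stencil is reversed. For BDF this amounts to using forward differences.

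\section{Conclusion}\label{sec:conclusion}
We analyzed LMM-based discovery from one noisy trajectory over smooth classes of growing capacity. For noise of size $h^a$ with $a>1/2$, every consistent scheme with $\sum\beta_m\ne0$ recovers the vector field uniformly along the trajectory. This accuracy does not determine whether the learned equation can be used for simulation. When $\kappa\ne0$, the noise fixes the normal Jacobian, and the learned flow attracts or repels according to the sign of $\sum\alpha_m\beta_m$. Closed-loop convergence at all capacities holds exactly when this sum is negative. For $a<1/2$, no scheme has this property.

Several questions remain. The results concern near-global minimizers and one convex penalized estimator, and we have not shown that gradient training of a deep network reaches such a field. For $\kappa=0$, the behavior of exact minimizers is not determined by Theorem~\ref{thm:neutral}. The critical exponent $a=1/2$ is also open. Finally, data from many nearby trajectories carry information about the true normal Jacobian, and it would be useful to know how much transverse spread is needed to overcome the effect described here.

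\end{document}
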